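# Simple Stochastic Games and P-matrix Complementarity Without Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gärtner and Rüst proved that solving a simple stochastic game reduces in polynomial time to a generalized linear complementarity problem (GLCP) with a P-matrix. We give a simpler proof, for arbitrary outdegrees and rational probabilities. For a stopping game, the value equations with one extra variable per player vertex already form such a GLCP. No variable is eliminated and no matrix is inverted, and each principal minor is evaluated by at most one row addition per vertex. Other games are first made stopping in the usual way. Binary games yield an ordinary P-matrix linear complementarity problem (LCP).

## 1 Introduction

In a simple stochastic game (SSG), two players and chance move a token through a directed graph. One player wants the token to reach a designated sink, and the other wants to prevent this. The *value* of a vertex is the probability that the first player succeeds from there under optimal play. To *solve* the game is to find all values and an optimal strategy for each player. The model goes back to Shapley [1], and Condon placed its decision version in NP ∩ co-NP [2].

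**Previous work.** Gärtner and Rüst reduced SSG to the P-matrix GLCP [3]. They attach a slack variable to each edge of a player and then eliminate the values. Their proof of the P-property uses substitutions along paths, two vertex orderings, a telescoping argument and a Schur complement.

Jurdziński and Savani found a cleaner elimination for binary deterministic discounted games [4]. Hansen and Ibsen-Jensen extended it to stochastic transitions [5], and Klaus treated arbitrary outdegrees [6]. In the binary case the matrix is $S(I-\gamma T)(I-\gamma T')^{-1}S$, where $T,T'$ are stochastic, $S$ is a diagonal sign matrix and $\gamma<1$. The short proof in [5] combines the sign-reversal characterization of P-matrices, due to Fiedler and Pták [7], with an estimate at a coordinate of largest modulus. Alternatively, one can eliminate the values, establish unique solvability for every right-hand side, and invoke the theorem that this characterizes P-matrices. That route is noted in [3] and followed by Borzechowski et al. [8].

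Svensson and Vorobyov reduce SSG to a GLCP whose matrix is nonnegative and strictly row diagonally dominant [9]. For such matrices the P-property is classical, and the work lies in reaching this form. An edge of a player contributes a row $\pm(x_i-x_j)$, which has neither property, so the equations must be transformed even for a stopping game. (Our comparison with [9] rests on this description of their matrices, not on the details of their transformation.)

**Our contribution.** We show that the values need not be eliminated and that a stopping game need not be transformed.

A GLCP [10] has variables $z=(z_1,\dots,z_d)$. Its data are a matrix $M$ with $d$ columns and a vector $q$, whose rows are grouped into $d$ nonempty blocks. Write $w^k_1,\dots,w^k_{m_k}$ for block $k$ of $w=Mz+q$. The task is to find $z$ with

$$
z\ge 0,\qquad w\ge 0,\qquad z_k\prod_{j=1}^{m_k}w^k_j=0\quad (k=1,\dots,d). \tag{1}
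$$

Choosing one row from each block gives a *representative submatrix*. We call $M$ a *P-matrix* if each representative submatrix has only positive principal minors. An LCP is a GLCP with one row per block.

The proof rests on two observations. First, the value of a player vertex is the value of a fixed successor, plus or minus the gain from switching to the best successor. Second, values and gains are both nonnegative, so both can serve as the variables $z$ in (1). The matrix can then be read off the graph. In a principal submatrix, keeping a gain variable amounts to switching an edge, and deleting it amounts to not switching. Every principal minor is therefore $\det(I-T)$ for a transient Markov chain $T$, and this number is positive.

Compared with the short proof in [5], this removes the passage to a discounted game, the matrix inverse, the characterization theorem and the estimate. Compared with [9], it removes the transformation to dominant form. It covers the reduction of binary games to LCP with no further step.

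The whole reduction is Section 3. Section 2 contains the two classical facts about SSG that [3] quotes, with proofs to keep the paper self-contained.

Several ingredients are known. Our gains are the first-edge slacks of [3]. Reading (1) as a system of minimum or maximum equations is standard; see, for example, [8]. Haslebacher, Hoang and Skomra also wrap the equation of a nonnegative variable in $\max(0,\cdot)$, in their reduction from ARRIVAL [11], and then reach an LCP through the elimination of [8]. What we add is the formulation (4) below and the direct evaluation of its minors.

**Matrix classes and algorithms.** Our GLCP has more variables than that of [3], but the number of nonzero entries is linear in the number of edges. The matrix of [3] is a Schur complement of ours, so its P-property follows as well (Section 3.3). We do not obtain a faster algorithm for SSG.

## 2 Simple Stochastic Games

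An SSG is played on a finite directed graph $G$ with two sinks $\mathbf 0,\mathbf 1$ and a set

$$U=V_{max}\cup V_{min}\cup V_{avg}$$

of $n$ further vertices. Each $i\in U$ has a nonempty set $\mathcal N(i)$ of successors. At a *player vertex*, in $V_{max}$ or $V_{min}$, the max or the min player chooses the successor to which the token moves. At an *average vertex* $i\in V_{avg}$, successor $j$ is drawn with a given rational probability $p_{ij}$. The max player wins if and only if the token reaches $\mathbf 1$. We merge parallel edges, and we count a player vertex with only one successor as an average vertex.

Strategies may use randomness and the history of the play. Let $W_i(\sigma,\tau)$ be the probability of reaching $\mathbf 1$ from $i$ when the max player uses $\sigma$ and the min player uses $\tau$. The pair $(\sigma,\tau)$ is *optimal* if

$$W_i(\sigma',\tau)\le W_i(\sigma,\tau)\le W_i(\sigma,\tau')\qquad\text{for all } i,\sigma',\tau'.$$

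In that case $W_i(\sigma,\tau)$ is the *value* of $i$. It is the same for all optimal pairs. The game is *stopping* if a sink is reached almost surely, for all strategies and all start vertices.

For $x\in\mathbb R^U$ we always put $x_{\mathbf 0}=0$ and $x_{\mathbf 1}=1$. The *value equations* are $x=F(x)$, where

$$
F_i(x)=\begin{cases}
\max_{j\in\mathcal N(i)}x_j, & i\in V_{max},\\
\min_{j\in\mathcal N(i)}x_j, & i\in V_{min},\\
\sum_{j\in\mathcal N(i)}p_{ij}x_j, & i\in V_{avg}.
\end{cases} \tag{2}
$$

A *profile* $\pi$ selects a successor $\pi(i)$ of each player vertex $i$. It specifies a strategy for each player and turns the game into a Markov chain. It is *greedy* for $x$ if $x_{\pi(i)}=F_i(x)$ at all player vertices.

**Lemma 1** (Shapley [1], Condon [2]). *Let $G$ be stopping.*

*(i) The value equations have a nonnegative solution.*

*(ii) Any solution $x$ is the vector of values, and any profile greedy for $x$ is optimal.*

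*Proof.* (i) $F$ is a continuous monotone map of $[0,1]^U$ into itself, so its iterates from $0$ increase to a fixed point.

(ii) Let $(\sigma,\tau)$ be a greedy profile. Start at $i$, and let $X_t$ be the position after $t$ moves, with the token resting once it is in a sink. Under $\sigma$ and any $\tau'$, the expectation of $x_{X_t}$ is nondecreasing in $t$, by (2). It starts at $x_i$, and it tends to $W_i(\sigma,\tau')$ because the game stops. Hence $x_i\le W_i(\sigma,\tau')$. Symmetrically, $W_i(\sigma',\tau)\le x_i$ for all $\sigma'$. Together these give both claims. □

Condon's construction makes any game stopping [2]. For $0<\epsilon<1$, obtain $G_\epsilon$ by subdividing each edge with an average vertex that diverts the token to $\mathbf 0$ with probability $\epsilon$. This game is stopping, and we identify its strategies with those of $G$. The next proof is a quantitative form of Blackwell's argument [12]; see [13] for related bounds.

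**Lemma 2.** *Let $D$ be a common denominator of the probabilities in $G$, and let $H=2(3D)^n$. A profile $\pi$ that is greedy for the values of $G_{1/H}$ is optimal in $G$.*

*Proof.* Let $T$ be the transition matrix of $\pi$ on $U$ in $G$, and let $b$ contain the probabilities of moving to $\mathbf 1$ in one step. The winning probabilities $u(\epsilon)\in\mathbb R^U$ under $\pi$ in $G_\epsilon$ satisfy

$$D\,\bigl(I-(1-\epsilon)T\bigr)\,u(\epsilon)=D(1-\epsilon)\,b.$$

Define the norm of a polynomial as the sum of the absolute values of its coefficients; it is submultiplicative. Each row of the augmented matrix consists of integer polynomials in $\epsilon$ of total norm at most $3D$. Cramer's rule gives $u_j=f_j/f$ with integer polynomials of norm at most $(3D)^n$, where $f(1)=D^n\neq0$. This includes the sinks if we put $f_{\mathbf 0}=0$ and $f_{\mathbf 1}=f$.

A nonzero integer polynomial of norm at most $H$ has no root in $(0,1/H]$. Indeed, its lowest term, of degree $r$, has modulus at least $\epsilon^r$, while the others contribute at most $(H-1)\epsilon^{r+1}<\epsilon^r$. Applying this to $f$ and to the $f_j-f_k$ shows that the order of the numbers $u_j(\epsilon)$, including ties, is constant on $(0,1/H]$.

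Extend $u(\epsilon)$ to $G_\epsilon$ by giving the vertex on edge $(i,j)$ its winning probability $(1-\epsilon)u_j(\epsilon)$. By Lemma 1, $u(1/H)$ is the vector of values, so $\pi$ is greedy for it. Hence $\pi$ is greedy for $u(\epsilon)$ for all $\epsilon\in(0,1/H]$. Thus $u(\epsilon)$ solves the value equations of $G_\epsilon$, and $\pi$ is optimal there, again by Lemma 1.

For any two strategies, the winning probability in $G_\epsilon$ is

$$\sum_{t\ge0}(1-\epsilon)^t\,\Pr[\text{the token arrives at }\mathbf 1\text{ at move }t\text{ in }G].$$

This tends to the winning probability in $G$ as $\epsilon\to0$, so the optimality inequalities pass to the limit. □

## 3 Reduction to P-matrix GLCP

In Sections 3.1 and 3.2, the game $G$ is stopping.

Condition (1) says that $\min(z_k,w^k_1,\dots,w^k_{m_k})=0$ for each $k$. If we write $w^k_j=z_k-\ell^k_j(z)$ with affine functions $\ell^k_j$, it becomes

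$$
z_k=\max\bigl(0,\ \ell^k_1(z),\dots,\ell^k_{m_k}(z)\bigr)\qquad(k=1,\dots,d). \tag{3}
$$

So every system of the form (3) is a GLCP, and the rows of its matrix are the linear parts of the functions $z_k-\ell^k_j(z)$.

### 3.1 A GLCP for values and gains

For each player vertex $i$, fix any successor $\eta(i)$. Put $s_i=1$ for $i\in V_{max}$ and $s_i=-1$ for $i\in V_{min}$. The variables are a value $x_i$ for each $i\in U$ and a gain $y_i$ for each player vertex. Our GLCP is the following system of the form (3):

$$
\begin{aligned}
x_i&=\max\Bigl(0,\ \sum_{j\in\mathcal N(i)}p_{ij}x_j\Bigr), && i\in V_{avg},\\
x_i&=\max\bigl(0,\ x_{\eta(i)}+s_iy_i\bigr), && i\in V_{max}\cup V_{min},\\
y_i&=\max\Bigl(0,\ \max_{j\in\mathcal N(i)\setminus\{\eta(i)\}}s_i\,(x_j-x_{\eta(i)})\Bigr), && i\in V_{max}\cup V_{min}.
\end{aligned} \tag{4}
$$

**Lemma 3.** *A vector $x$ extends to a solution $(x,y)$ of (4) if and only if $x\ge0$ and $x=F(x)$. The extension is unique.*

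*Proof.* The last line of (4) determines $y$ from $x$. Its term $0$ is what $j=\eta(i)$ would contribute, so the line is equivalent to

$$x_{\eta(i)}+s_iy_i=s_i\max_{j\in\mathcal N(i)}s_ix_j=F_i(x).$$

The first two lines then say $x=\max(0,F(x))$. Since $x\ge0$ implies $F(x)\ge0$, this is equivalent to $x\ge 0$ and $x=F(x)$. □

### 3.2 The minors of the matrix *M*

We write the rows of the matrix $M$ of (4) as linear forms. The constants $x_{\mathbf 0},x_{\mathbf 1}$ go into $q$, so here they are read as zero. The block of $x_i$ has the single row

$$
R_i=\begin{cases}
x_i-\sum_{j\in\mathcal N(i)} p_{ij}x_j, & i\in V_{avg},\\
x_i-x_{\eta(i)}-s_iy_i, & i\in V_{max}\cup V_{min}.
\end{cases}
$$

The block of $y_i$ has a row $R_{ij}=y_i-s_i(x_j-x_{\eta(i)})$ for each successor $j\ne\eta(i)$. The key identity is

$$
R_i+s_iR_{ij}=x_i-x_j. \tag{5}
$$

**Lemma 4.** *$M$ is a P-matrix.*

*Proof.* Let $A$ be a principal submatrix of a representative submatrix. It keeps the variables $x_i$ for $i$ in some set $J$ and the variables $y_i$ for $i$ in some set $K$; all other variables are set to zero. For $i\in K$, let $R_{i\pi(i)}$ be the row chosen from the block of $y_i$. Setting $\pi(i)=\eta(i)$ at the other player vertices gives a profile $\pi$.

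For each $i\in J\cap K$, add $s_iR_{i\pi(i)}$ to $R_i$. For every player vertex $i\in J$, the row of $x_i$ now reads $x_i-x_{\pi(i)}$. This holds by (5) if $i\in K$, and because $y_i$ was set to zero if $i\notin K$. Hence

$$
\det A=\det\begin{pmatrix} I-T & 0\\ * & I\end{pmatrix}=\det(I-T),
$$

where $T$ is the transition matrix of $\pi$ restricted to $J$. (An empty determinant is $1$.)

Since the game stops, $T^t\to0$ as $t\to\infty$, so all eigenvalues of $T$ have modulus less than $1$. Thus $\det(I-\lambda T)$ has no zero for $\lambda\in[0,1]$. It equals $1$ at $\lambda=0$, so it is positive at $\lambda=1$. □

### 3.3 The main theorem

**Theorem 1.** *Solving a simple stochastic game with rational probabilities reduces in polynomial time to solving one GLCP with a P-matrix. If every player vertex has at most two successors, this GLCP is an LCP.*

*Proof.* For a stopping game, write down (4). This takes polynomial time, and the matrix is a P-matrix by Lemma 4. By Lemmas 1 and 3, there is exactly one solution $(x,y)$. Its part $x$ lists the values, and any profile greedy for $x$ is optimal.

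For an arbitrary game $G$, apply this to $G_{1/H}$, with $D$ the product of the denominators of the probabilities. The number $H$ has polynomially many bits, and Lemma 2 shows that the resulting profile is optimal in $G$. The values of $G$ are the probabilities of reaching $\mathbf 1$ in the Markov chain of this profile. They are zero where $\mathbf 1$ is unreachable, and one nonsingular linear system gives the rest.

Finally, the block of $x_i$ has one row and the block of $y_i$ has $|\mathcal N(i)|-1$ rows. Passing to $G_{1/H}$ preserves the outdegrees of the player vertices. This proves the second claim. □

Lemma 4 also applies to the original reduction of [3]. Require $w=0$ in the rows $R_i$, solve for $x$, and substitute into the rows $R_{ij}$. Then $y_i=s_i(x_i-x_{\eta(i)})$, and the entry of $w$ in row $R_{ij}$ is $s_i(x_i-x_j)$. These are the edge slacks of [3], so the result is the GLCP constructed there. By Schur's determinant formula, each principal minor of its representative submatrices is a minor from Lemma 4 with $J=U$, divided by the minor with $J=U$ and $K=\emptyset$. It is therefore positive.
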